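# Derivatives of the indefinite linearized augmented Lagrangian method can diverge almost everywhere on an open set: linear programs and the sharp exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indefinite linearized augmented Lagrangian method of He, Xu and Yuan solves convex programs with linear inequality constraints when a saddle point exists and the normalized step size $s$ is below $4/3$. Its proximal term is indefinite when $s>1$. We show that, in this range, convergence of the iterates cannot be strengthened to boundedness of their derivatives, even after discarding a null set. Let $1<s<4/3$ and $\kappa=\sqrt{s^2-s+1}$. For each $\kappa_0\in(1,\kappa)$ we construct a degenerate linear program with 13 variables and a unique solution, together with an open set of starting points from which the method converges linearly to one saddle point. At almost every point of this set, the Jacobian of $N$ iterations has norm at least a constant times $\kappa_0^N$ for all $N$. The base $\kappa$ is sharp: on every problem, $N$ iterations have Lipschitz constant at most $10\kappa^N$ in the natural norm. In a variant of the example, the derivative with respect to the right-hand side of a slack constraint diverges for all but countably many values in an interval.

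## 1 Introduction

We consider the convex program with linear inequality constraints
$$
\min\{\theta(x)\mid Ax\ge b,\ x\in\mathcal X\},\tag{1.1}
$$
where $\theta:\mathbb R^n\to\mathbb R$ is convex, $\mathcal X$ is nonempty, closed and convex, and $A\in\mathbb R^{m\times n}$. For equality constraints, He, Ma and Yuan [8] found that the proximal term which linearizes the augmented Lagrangian method (ALM) need not be positive semidefinite. He, Xu and Yuan [9] carried this over to (1.1). Their scheme, the I-IDL-ALM, is
$$
\begin{cases}
\tilde\lambda^k=[\lambda^k-\beta(Ax^k-b)]_+,\\
x^{k+1}=\arg\min\{\theta(x)-(\tilde\lambda^k)^TAx+\frac{\tau r}{2}\|x-x^k\|^2\mid x\in\mathcal X\},\\
\lambda^{k+1}=\tilde\lambda^k+\beta A(x^k-x^{k+1}).
\end{cases}\tag{1.2}
$$
If a saddle point exists, the scheme converges for $\beta>0$, $r>\beta\rho(A^TA)$ and $\tau\in(3/4,1)$, where $\rho$ is the spectral radius. We write $w=(x,\lambda)$, $w^{k+1}=Tw^k$ and
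$$
s=\frac{\beta\rho(A^TA)}{\tau r}.
$$
The convergence condition amounts to $s<4/3$, and the proximal matrix $\tau rI-\beta A^TA$ has a negative eigenvalue exactly when $s>1$. The scheme is a form of the Chambolle–Pock method [5], for which the constant $4/3$ is tight [2, 8, 13, 14]. So the parameter range of [9] cannot be enlarged. We ask whether its conclusion can be strengthened, from the iterates to their derivatives.

These derivatives are what automatic differentiation of the solver computes. They converge for smooth contractive iterations [6], possibly after a transient growth [15], and for primal-dual iterations under strong convexity and regularity assumptions [3]. For nonsmooth iterations, Bolte, Pauwels and Vaiter [4] proved convergence almost everywhere under a contraction assumption on generalized Jacobians. For (1.2), the Jacobians $DT^N$ are uniformly bounded if $s\le1$. They are also uniformly bounded for all $s<4/3$ if the constraints are equalities (Section 2.2).

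The remaining case is the one introduced in [9]. Let $1<s<4/3$ and
$$
\kappa=\sqrt{s^2-s+1}.
$$
We prove the following.

- On every problem (1.1), the Lipschitz constant of $T^N$ is at most $10\kappa^N$ in the norm used in [9] (Theorem 3.1).
- For every $\kappa_0\in(1,\kappa)$ there are a linear program and a nonempty open set $U$ on which $T^N$ converges linearly to a constant, while $\|DT^N(w)\|\ge c_0\kappa_0^N$ for all $N$ and almost every $w\in U$ (Theorem 4.1).
- The same divergence can occur for a derivative with respect to $b$, although the derivative of the exact solution is zero (Theorem 5.1).

Thus the supremum of the Lyapunov exponents that occur on sets of positive measure is exactly $\frac12\log(s^2-s+1)$.

The closest earlier negative results concern momentum methods. Attia and Koren [1] made Nesterov's method separate a chosen pair of orbits exponentially fast, by prescribing the curvature along them. In [4] there is a heavy-ball example in which products of generalized Jacobians at a kink diverge. In control theory, it is known that the multipliers used to certify stability need not certify incremental stability [12]. We borrow the idea of prescribing Jacobians along an orbit from [1], and the idea of interpolating a convex problem through a prescribed cycle from [7, 16].

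An almost-everywhere statement needs more than one unstable pair of orbits. The image of $U$ must be stretched exponentially while it shrinks to a point. It must therefore be folded infinitely often, and no part of it may be flattened. The active set must also keep changing forever, for a whole open set of starting points. We obtain both effects from a single fixed polyhedron. The matching upper bound uses a Lyapunov function that is not quadratic and exploits the coordinate structure of $[\,\cdot\,]_+$.

Section 2 contains preliminaries. Section 3 proves the upper bound, and Section 4 constructs the linear programs. Section 5 gives two extensions, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Normalization

Replace $x,\lambda,A,b$ by $\sqrt{\tau r}\,x$, $\lambda/\sqrt\beta$, $\sqrt{\beta/(\tau r)}\,A$, $\sqrt\beta\,b$, and rescale $\theta$ and $\mathcal X$ accordingly. This invertible substitution reduces (1.2) to the case $\beta=\tau r=1$ and $\|A\|^2=s$. It turns the norm $(\tau r\|x\|^2+\|\lambda\|^2/\beta)^{1/2}$ of [9] into the Euclidean norm. We use this normalization throughout.

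With $y^k=\tilde\lambda^k$, the scheme reads
$$
y^k=[\lambda^k-Ax^k+b]_+,\qquad x^{k+1}=\operatorname{prox}(x^k+A^Ty^k),\qquad \lambda^{k+1}=y^k+A(x^k-x^{k+1}),\tag{2.1}
$$
where $\operatorname{prox}$ is the proximal map of $\theta$ restricted to $\mathcal X$. If $\theta(x)=c^Tx$, then $\operatorname{prox}(v)=P_{\mathcal X}(v-c)$, where $P_{\mathcal X}$ is the projection onto $\mathcal X$.

Let $\Delta$ denote the difference between two orbits. Since proximal maps are firmly nonexpansive,
$$
\langle\Delta x^{k+1},\Delta x^k+A^T\Delta y^k-\Delta x^{k+1}\rangle\ge0,\qquad
\langle\Delta y^k,\Delta\lambda^k-A\Delta x^k-\Delta y^k\rangle\ge0.\tag{2.2}
$$

### 2.2 Two stable cases

The next lemma is essentially known; see [10], and [11, Proposition 4.2] for equality-constrained semidefinite programs. We include it for comparison.

**Lemma 2.1.** *If $s\le1$, then $\operatorname{Lip}(T^N)\le1$. If $s<4/3$ and the constraints are equalities, so that $[\,\cdot\,]_+$ is omitted, then $\operatorname{Lip}(T^N)\le\sqrt3$.*

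*Proof.* Put $d=\Delta x^{k+1}-\Delta x^k$. Adding the inequalities (2.2) and expanding gives
$$
\|\Delta w^{k+1}\|^2\le\|\Delta w^k\|^2-\|d\|^2+\|Ad\|^2-\|\Delta y^k-\Delta\lambda^k\|^2.
$$
This proves the first claim. For equalities we have $\Delta y^k-\Delta\lambda^k=-A\Delta x^k$. Moreover,
$$
\tfrac34\|Ad\|^2\le\|d\|^2,\qquad \tfrac14\|Ad\|^2\le\tfrac12\|A\Delta x^{k+1}\|^2+\tfrac12\|A\Delta x^k\|^2.
$$
Hence $\|\Delta w^k\|^2-\frac12\|A\Delta x^k\|^2$ is nonincreasing. It lies between $\frac13\|\Delta w^k\|^2$ and $\|\Delta w^k\|^2$. ∎

From now on,
$$
1<s<\tfrac43,\qquad a=\sqrt s,\qquad \varepsilon=s-1,\qquad \kappa^2=1+\varepsilon+\varepsilon^2.
$$

## 3 An upper bound on the sensitivity

### 3.1 A scalar inequality

In this section, let $K=\kappa^2$, $J=2K-1$ and $q=2s-1$. Then
$$
q^2=2J-1,\qquad \frac{J^2}{K}=q^2-1+\frac1K\le q^2,\qquad (1-\varepsilon)J=K-\varepsilon^2q\le K.\tag{3.1}
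$$
For real $u,v$ define
$$
F_1(u,v)=\frac{(u+v)^2}{J},\qquad F_2(u,v)=\frac{(u+(1-\varepsilon)v)^2+\varepsilon^2v^2}{K},\qquad F=\max\{F_1,F_2\}.
$$

**Lemma 3.1.** *Let $u_0,v_0,u\in\mathbb R$, and let $v$ lie between $0$ and $v_0+su_0-2su$. Then*
$$
F(u,v)+2u(u_0+v_0-u)\le KF(u_0,v_0).
$$

*Proof.* Put $p=u_0+v_0$, $\ell=su_0+v_0$ and $G=KF(u_0,v_0)-2u(p-u)$. We must show that $G\ge F(u,v)$. First,
$$
KF_2(u_0,v_0)=(\ell-\varepsilon p)^2+(sp-\ell)^2=\frac{\ell^2+(Jp-q\ell)^2}{J}.\tag{3.2}
$$
Bound $F(u_0,v_0)$ below by $F_1$ and by $F_2$ in turn, and complete squares. With $X=Jp-q\ell-u$, this gives
$$
G\ge\frac{u^2}{K}+\frac{(Kp-Ju)^2}{KJ},\tag{3.3}
$$
$$
G\ge\frac{(\ell-qu)^2+X^2}{J}.\tag{3.4}
$$
Since $F$ is convex, it suffices to treat the two endpoints for $v$. For $v=0$ we have $F(u,0)=u^2/K$, so (3.3) applies.

Let $v=\ell-2su$. Then $u+v=\ell-qu$, and (3.4) says that $G\ge F_1(u,v)+X^2/J$. It remains to prove $G\ge F_2(u,v)$. At the point $(u,v)$,
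$$
KF_2-u^2=2(1-\varepsilon)uv+(1-2\varepsilon+2\varepsilon^2)v^2\le(1-\varepsilon)v(2u+v),\tag{3.5}
$$
$$
KJ(F_2-F_1)=\varepsilon su^2-2\varepsilon^2q\,uv-(\varepsilon s-4\varepsilon^4)v^2.\tag{3.6}
$$
After changing all signs if necessary, we may assume $u\ge0$. There are four cases.

1. If $-2u\le v\le0$, then (3.5) and (3.3) give $F_2\le u^2/K\le G$.

2. If $v<-2u$, the right side of (3.6) is at most $\varepsilon v^2(-\frac34+\frac\varepsilon4+2\varepsilon^2+4\varepsilon^3)$. This is negative because $\varepsilon<\frac13$. Hence $F_2\le F_1\le G$.

3. If $v>0$ and $|X|\ge u$, then (3.6) and $\varepsilon s\le K$ give $F_2\le F_1+u^2/J\le G$.

4. If $v>0$ and $|X|<u$, then (3.1) gives
$$
\frac JK(Kp-Ju)=X+qv+\Big(2sq+1-\frac{J^2}{K}\Big)u\ge q(u+v).
$$
By (3.3), (3.1) and (3.5),
$$
KG-u^2\ge\frac{K^2q^2}{J^3}(u+v)^2\ge(1-\varepsilon)(u+v)^2\ge KF_2-u^2.
$$

This completes the proof. ∎

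### 3.2 The Lipschitz constant of $N$ iterations

**Theorem 3.1.** *Let $1<s<4/3$. For every problem (1.1) and every $N\ge1$, we have $\operatorname{Lip}(T^N)\le10\kappa^N$.*

*Proof.* For two orbits, define
$$
U^k=\frac1a\begin{pmatrix}A\\(sI-A^TA)^{1/2}\end{pmatrix}\Delta x^k,\qquad
V^k=a\begin{pmatrix}\Delta y^k\\0\end{pmatrix},\qquad
\Phi_k=\sum_iF(U_i^k,V_i^k).
$$
The map $\Delta x^k\mapsto U^k$ is an isometry, so the first inequality in (2.2) becomes
$$
\langle U^{k+1},U^k+V^k-U^{k+1}\rangle\ge0.\tag{3.7}
$$
We have $y^{k+1}=[y^k-A(2x^{k+1}-x^k)+b]_+$, and the scalar function $[\,\cdot\,]_+$ has slopes in $[0,1]$. Hence $V_i^{k+1}$ lies between $0$ and $V_i^k+sU_i^k-2sU_i^{k+1}$ for every $i$. Summing Lemma 3.1 over $i$ and using (3.7), we obtain $\Phi_{k+1}\le K\Phi_k$.

It remains to compare $\Phi_k$ with the Euclidean norm. Since $F(u,v)\le2(u^2+v^2)$ and $\|V^0\|^2\le s(1+s)\|\Delta w^0\|^2$, we have $\Phi_0\le\frac{74}9\|\Delta w^0\|^2$. By (3.7) and (3.2),
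$$
\|U^{k+1}\|^2\le\|U^k+V^k\|^2\le J\Phi_k,\qquad \|sU^k+V^k\|^2\le KJ\Phi_k.
$$
The vector $a\Delta\lambda^{k+1}$ is the first block of $sU^k+V^k-sU^{k+1}$. Therefore
$$
\|\Delta w^{k+1}\|^2\le J\Big(1+\frac{(\kappa+s)^2}{s}\Big)\Phi_k\le12\Phi_k\le100K^k\|\Delta w^0\|^2.\qquad∎
$$

## 4 Linear programs with divergent derivatives

The construction has two blocks of variables. A *clock* runs stably through a cycle of faces of $\mathcal X$. On each face it causes a prescribed projection to be applied to a much smaller *signal*. During one cycle these projections fold the signal and then stretch it.

### 4.1 Periodic interpretation of the I-IDL-ALM

Let $C_k$ be polyhedral cones and let $Q_k$ be diagonal matrices with entries in $\{0,1\}$, both $L$-periodic in $k$. We call the recursion
$$
y^k=Q_k(\lambda^k-Ax^k),\qquad x^{k+1}=P_{C_{k+1}}(x^k+A^Ty^k),\qquad \lambda^{k+1}=y^k+A(x^k-x^{k+1})\tag{4.1}
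$$
a *periodic model*, and we write $g^{k+1}=x^k+A^Ty^k-x^{k+1}$. Row $i$ of $A$ is *permanent* if $(Q_k)_{ii}=1$ for all $k$.

A *clock of rate* $\mu\in(0,1)$ is a solution $\{\bar w^k\}_{k\in\mathbb Z}$ with $\bar w^{k+L}=\mu^L\bar w^k$ and the following properties.

- **(C1)** $C_k$ contains the line $\mathbb R\bar x^k$.
- **(C2)** $\langle\bar g^k,\bar x^j\rangle<0$ whenever $j\not\equiv k\pmod L$.
- **(C3)** For each non-permanent row $i$, the number $(\bar\lambda^k-A\bar x^k)_i$ is positive if $(Q_k)_{ii}=1$ and negative otherwise.

Near a clock, a periodic model is the I-IDL-ALM for one fixed linear program.

**Lemma 4.1.** *Let $\bar w$ be a clock, and let $d$ satisfy $\langle\bar g^k,d\rangle<0$ for all $k$. There exist*

- *a cone $\mathcal X$ generated by $d$ and finitely many vectors, each as close as we wish to one of $\bar x^1,\dots,\bar x^L$,*
- *a vector $\lambda^*$ that is positive on the permanent rows and zero on the others, and*
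- *a number $\eta>0$,*

*with the following property. If $\{w^k\}$ solves (4.1) and $\|w^k-\bar w^k\|\le\eta\mu^k$ for all $k\ge0$, then $\{(0,\lambda^*)+w^k\}$ is an orbit of (2.1) for*
$$
\min\{(A^T\lambda^*)^Tx\mid Ax\ge0,\ x\in\mathcal X\}.\tag{4.2}
$$

*Proof.* Let $G_j$ be a finite set that contains $0$ and generates $C_j$. Let $\mathcal X$ be generated by $d$ and the vectors $\bar x^j+\eta_0v$ with $v\in G_j$ and $1\le j\le L$. By (C2), for small $\eta_0>0$ the vector $\bar g^j$ has negative inner product with $d$ and with every generator of index different from $j$.

We claim that $P_{\mathcal X}=P_{C_j}$ near $\bar x^j+\bar g^j$. Take $z$ near that point, and put $x=P_{C_j}z$ and $g=z-x$. Then $x$ is near $\bar x^j$ and $g$ is near $\bar g^j$.

By (C1), $x-\bar x^j$ is a small element of $C_j$. The polytope $\eta_0\operatorname{conv}G_j$ is a neighborhood of $0$ in $C_j$, so $x\in\mathcal X$. Next, $g$ is polar to $C_j$, so its inner product with each generator of index $j$ is nonpositive. Its inner product with every other generator is negative, by continuity. Finally, $g\perp x$. Thus $x=P_{\mathcal X}z$, as claimed.

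Both projections are positively homogeneous. Hence, for small $\eta$, every solution as in the statement satisfies $x^{k+1}=P_{\mathcal X}(x^k+A^Ty^k)$ and has the signs prescribed in (C3), for all $k\ge0$. These solutions are uniformly bounded. Taking $\lambda^*$ large on the permanent rows therefore gives
$$
[\lambda^*+\lambda^k-Ax^k]_+=\lambda^*+y^k.
$$
In the $x$-step, $A^T\lambda^*$ cancels the cost vector. ∎

### 4.2 A stable clock

Let $L\ge32$ be a multiple of $8$, and put
$$
\phi=\frac\pi2-\frac{2\pi}L,\qquad \gamma=\cos\phi\in(0,\tfrac14).
$$
Since $L/4-1$ is coprime to $L$, the number $e^{i\phi}$ is a primitive $L$-th root of unity. For a small $\delta>0$, define $\omega,\nu>0$ by
$$
\omega^2=\frac1{1+\delta^2},\qquad \nu^2=\frac{\varepsilon}{2\gamma s\omega^2\delta^4}.
$$

Our first model has the variables $p\in\mathbb R^2\cong\mathbb C$ and $h_1,h_2\in\mathbb R$. It has three permanent rows, $Ax=(\omega p,\,ah_2)$. Its cones are the hyperplanes
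$$
C_k=n_k^\perp,\qquad n_k=(e^{ik\phi},\,-\nu,\,-\nu\sqrt\varepsilon).
$$
Let $\Theta$ rotate both $p$ and its pair of multipliers by the angle $\phi$. The solutions of the model are $w^k=\Theta^kM^kw^0$ for a fixed real $7\times7$ matrix $M$.

**Lemma 4.2.** *For small $\delta>0$, the matrix $M$ has a simple eigenvalue $\mu_0\in(0,\frac13)$ that exceeds the moduli of all its other eigenvalues. A corresponding eigenvector generates a clock with $\bar g^k=\mu_0^kn_k$ and $\bar h_2^k>0$.*

*Proof.* We first compute the characteristic polynomial. Consider one scalar variable with a permanent row of coefficient $\sqrt\Sigma$. Its equations are
$$
x^{k+1}=(1-\Sigma)x^k+\sqrt\Sigma\,\lambda^k-g^{k+1},\qquad \lambda^{k+1}=\lambda^k-\sqrt\Sigma\,x^{k+1}.
$$
The matrix $W$ of the unforced step satisfies
$$
\det(I-\zeta W)=D_\Sigma(\zeta):=\Sigma+(1-\Sigma)(\zeta-1)^2.
$$
The input $g^k=\zeta^{-k}$ has the response $x^k=\chi_\Sigma(\zeta)\zeta^{-k}$, where $\chi_\Sigma(\zeta)=(\zeta-1)/D_\Sigma(\zeta)$. For $h_1$, which has no row, the determinant is $1-\zeta$ and the response factor is $1/(\zeta-1)$.

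Consequently, for real $\zeta$, the response to $g^k=\zeta^{-k}n_k$ satisfies $\langle n_k,x^k\rangle=f(\zeta)\zeta^{-k}$, where
$$
f(\zeta)=\frac12\sum_\pm\chi_{\omega^2}(\zeta e^{\pm i\phi})+\frac{\nu^2s}{(\zeta-1)D_s(\zeta)}.\tag{4.3}
$$
Here we used $1/(\zeta-1)+\varepsilon\chi_s(\zeta)=s/((\zeta-1)D_s(\zeta))$.

Let $M_0$ be the unforced step in the rotating frame, and put $l=(n_0,0)$ and $l'=(n_0,-An_0)$. Then
$$
M=\Big(I-\frac{l'l^T}{\|n_0\|^2}\Big)M_0,\qquad f(\zeta)=-l^T(I-\zeta M_0)^{-1}l'.
$$
The rank-one determinant formula gives
$$
\|n_0\|^2\det(I-\zeta M)=f(\zeta)\,(\zeta-1)D_s(\zeta)\prod_\pm D_{\omega^2}(\zeta e^{\pm i\phi}).\tag{4.4}
$$

Next we locate the roots. Put $u=\delta\zeta$ and $\psi(u)=u/(1+u^2)$. Then $\omega^2\delta f(\zeta)$ equals
$$
\Psi(u,\delta)=\frac12\sum_\pm\psi(ue^{\pm i\phi}-\delta)-\frac1{2\gamma(u-\delta)\big((u-\delta)^2-s\delta^2/\varepsilon\big)}.
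$$
Multiplying $\Psi$ by its denominators gives a polynomial in $(u,\delta)$. It has degree six in $u$, with leading coefficient $2\gamma^2$. By (4.4), the nonzero eigenvalues of $M$ are the numbers $\delta/u$, where $u$ runs through its roots with multiplicity. At $\delta=0$ the polynomial is
$$
(u^2-1)\big(2\gamma^2u^4+(4\gamma^2-1)u^2+1\big).
$$
Since $2\gamma^2<1$ and $|4\gamma^2-1|<1+2\gamma^2$, both zeros of $v^2+(4\gamma^2-1)v+2\gamma^2$ lie in the open unit disc. So the four roots of the second factor have modulus greater than $1$.

For the simple roots $u=\pm1$, we use $\operatorname{Re}\psi'(e^{i\phi})=-(1-\gamma^2)/(2\gamma^2)$ and find
$$
\partial_u\Psi(\pm1,0)=\frac3{2\gamma},\qquad \partial_\delta\Psi(\pm1,0)=\frac{1-3\gamma-\gamma^2}{2\gamma^2}>0.
$$
They therefore continue as real roots
$$
u_\pm=\pm1-\frac{1-3\gamma-\gamma^2}{3\gamma}\,\delta+O(\delta^2).
$$
For small $\delta>0$, the root $u_+$ is the only one in the closed unit disc. Hence $\mu_0=\delta/u_+$ has the stated spectral properties.

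Finally, let $\bar w$ be the response to $\bar g^k=\mu_0^kn_k$. Since $f(1/\mu_0)=0$, we have $\bar x^k\perp n_k$. So $\bar w$ solves the model and satisfies (C1). Its $p$-component is $\mu_0^ke^{ik\phi}\bar p^0$, where
$$
\omega^2\delta\,\bar p^0=\psi(u_+e^{-i\phi}-\delta)\to\frac1{2\gamma}\qquad(\delta\to0).
$$
Thus $|\arg\bar p^0|<\pi/L$ for small $\delta$. For $j\not\equiv k$ this gives
$$
\mu_0^{-j}\langle n_k,\bar x^j\rangle=\operatorname{Re}\big(e^{i(j-k)\phi}\bar p^0\big)-\operatorname{Re}\bar p^0<0,
$$
which is (C2). Condition (C3) is vacuous. Also $\bar h_2^0=-\nu\sqrt\varepsilon\,\chi_s(1/\mu_0)>0$, because $D_s(1/\mu_0)<0$ for small $\mu_0$. ∎

Fix such a $\delta$. We now attach two rows that are active in turn. Let $S$ exchange the two coordinates of $\mathbb R^2$. Let $E_k=\operatorname{diag}(1,0)$ for even $k$ and $E_k=\operatorname{diag}(0,1)$ for odd $k$.

Add a variable $z\in\mathbb R^2$, with rows $az$ and selection matrices $E_k$. For a parameter $\delta_1\ge0$, replace the cones by the subspaces
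$$
C_k=\Big\{(p,h_1,h_2,z)\ \Big|\ (p,h_1,h_2)\perp n_k,\ \ z=-\delta_1h_2\,S^k\big(1,\tfrac32\mu_0\big)^T\Big\}.\tag{4.5}
$$

**Lemma 4.3.** *For small $\delta_1>0$, this model has a clock of rate $\mu<\frac13$ in which $\bar h_2^k>0$ and the $h_1$-component of $\bar g^k$ is negative. There is a constant $C$ such that every solution satisfies $\|w^k\|\le C\mu^k\|w^0\|$.*

*Proof.* Extend $\Theta$ by $S$ on $z$ and on its multipliers. In the rotating frame, one step is again a fixed matrix, and it depends continuously on $\delta_1$.

At $\delta_1=0$ this matrix is the direct sum of $M$ and a nilpotent matrix, because $z^k=0$ for $k\ge1$ and $E_{k+1}E_k=0$. For small $\delta_1$ it therefore has a simple, strictly dominant real eigenvalue $\mu$ near $\mu_0$. This gives the bound on all solutions. The eigenvector is near that of Lemma 4.2, so (C2) and the two sign conditions persist. Condition (C1) holds because $C_k$ is a subspace.

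By symmetry, it suffices to check (C3) for the row $az_1$ at $k=0$ and $k=1$. We use (4.5) and the identity $\lambda^k-Ax^k=y^{k-1}-A(2x^k-x^{k-1})$. The two entries, divided by $a\delta_1\bar h_2^0$, are
$$
2-\frac{3\mu_0}{2\mu}\qquad\text{and}\qquad 1-\frac{3\mu_0}{2\mu}+3\mu\mu_0.
$$
As $\delta_1\to0$ they tend to $\frac12>0$ and $-\frac12+3\mu_0^2<0$. ∎

### 4.3 Folding and stretching

One projection suffices to create arbitrarily many folds, with a loss of slope that does not depend on their number. For an integer $R\ge3$, let
$$
\mathcal K_R=\Big\{(\sigma,t,e)\ \Big|\ \sigma\cos\tfrac{2\pi j}R+t\sin\tfrac{2\pi j}R\le e,\ \ j=1,\dots,R\Big\}.
$$
Define the positively homogeneous, continuous, piecewise linear function
$$
Z(\sigma,t)=t-2\big(P_{\mathcal K_R}(\sigma,t,0)\big)_2.
$$

**Lemma 4.4.** *Let $\eta_1>0$. For all large $R$ and all $\sigma>0$, the function $Z(\sigma,\cdot)$ is bounded in modulus by $\eta_1\sigma$ on $[-\sigma,\sigma]$, and each of its slopes there has modulus at least $\frac13$.*

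*Proof.* We may take $\sigma=1$. Write $v=(1,t)$. The cone $\mathcal K_R$ lies between the circular cones $\{\|\cdot\|\le e\}$ and $\{\cos(\pi/R)\|\cdot\|\le e\}$. Hence $P_{\mathcal K_R}(v,0)$ tends to $\frac12(v,\|v\|)$, uniformly for $|t|\le1$. This proves the first claim.

For large $R$ the projection is a nonzero boundary point of $\mathcal K_R$. It thus equals the projection onto the span of a facet or of an edge. Its first two coordinates are, respectively,
$$
\big(I-\tfrac12uu^T\big)v\qquad\text{or}\qquad\frac{uu^Tv}{1+\cos^2(\pi/R)},
$$
where the unit vector $u$ is the horizontal direction of the facet normal or of the edge. In both cases $u=v/\|v\|+o(1)$, uniformly in $t$. The corresponding slopes of $Z$ are $-u_1^2$ and $u_1^2+o(1)$. Since $u_1^2\ge\frac12-o(1)$, the second claim follows. ∎

The signal model has the seven variables $\xi\in\mathbb R^2$ and $\sigma,t,\hat\sigma,\hat t,e\in\mathbb R$. Its only rows are $a\xi$, with selection matrices $E_k$. Put
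$$
v=(-\varepsilon,\kappa)^T,\qquad\text{so that}\qquad\|v\|^2=s+2\varepsilon^2<\tfrac{14}9,
$$
and choose $\vartheta$ with $\cos^2\vartheta=2\mu^L$. The cones are listed below. Every coordinate not mentioned in a line is constrained to be zero.

| Step $k$ | Unconstrained coordinates | Further condition |
|---|---|---|
| $1$ | none | $\sigma=\hat\sigma,\ t=\hat t$ |
| $2$ | $\sigma,t$ | $(\hat\sigma,\hat t,e)\in\mathcal K_R$ |
| $3$ | $\sigma$ | $(t,\hat t)\in\mathbb R(1,-2)$ |
| $4$ | $t$ | $(\sigma,\hat\sigma)\in\mathbb R(\cos\vartheta,\sin\vartheta)$ |
| $5$ and $L-1$ | $\sigma$ | $(\xi,t)\in\mathbb R(S^kv,1)$ |
| $6,\dots,L-2$ | $\sigma$ | $\xi\in\mathbb RS^kv$ |
| $L$ | $\sigma,t$ | none |

For a solution of this model, put $\sigma_j=\sigma^{jL}+\hat\sigma^{jL}$ and $t_j=t^{jL}+\hat t^{jL}$.

**Lemma 4.5.** *There is $\Gamma\ge\varepsilon^2\kappa^{L-6}/33$ such that, for large $R$ and suitable constants $C,c_1>0$, every solution with $|t_0|<\sigma_0$ has the following properties.*

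1. *For all $j\ge0$, we have $\sigma_{j+1}=\mu^L\sigma_j$, $\ t_{j+1}=\Gamma Z(\sigma_j,t_j)$ and $|t_j|\le\sigma_j$.*
2. *For all $k\ge0$, we have $\|w^k\|\le C\mu^k\|w^0\|$.*
3. *Let $jL<N\le(j+1)L$. As a function of $t^0$ alone, $x^N$ is piecewise affine, and each of its slopes has norm at least $c_1(\Gamma/3)^j$.*

*Proof.* We follow the first period. The multipliers act only on $\xi$, and $\xi^k=0$ for $1\le k\le4$.

Step 1 gives $\sigma=\hat\sigma=\sigma_0/2$ and $t=\hat t=t_0/2$. After step 2 we have $t-2\hat t=Z(\sigma_0,t_0)/2$. Step 3 therefore gives $t=Z(\sigma_0,t_0)/10$. Step 4 gives $\sigma=\mu^L\sigma_0$, and $\sigma$ keeps this value until the period ends.

Since $E_kE_{k-1}=0$, for $k\ge1$ we have
$$
y^k=-aE_k(2\xi^k-\xi^{k-1}).\tag{4.6}
$$
In particular $y^4=0$. Write $\xi^k=\alpha_kS^kv$ for $4\le k\le L-2$. Then
$$
\alpha_4=0,\qquad\alpha_5=\frac{Z(\sigma_0,t_0)}{10(1+\|v\|^2)}.
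$$
We have $\langle Sv,v\rangle=-2\varepsilon\kappa$, $\langle Sv,E_0v\rangle=-\varepsilon\kappa$ and $\langle Sv,E_0Sv\rangle=\kappa^2$. Projecting $\xi^k+ay^k$ onto $\mathbb RS^{k+1}v$ thus gives
$$
(s+2\varepsilon^2)\,\alpha_{k+1}=2\varepsilon^2\kappa\,\alpha_k+s\kappa^2\alpha_{k-1}.\tag{4.7}
$$
Use (4.7) also to define $\alpha_{L-1}$. By (4.7), each term of the sequence $\alpha_k/\kappa^k$ is a convex combination of the previous two. Hence
$$
\alpha_k=\pi_k\kappa^{k-5}\alpha_5\qquad(5\le k\le L-1),
$$
with constants $\pi_k\in[2\varepsilon^2/\|v\|^2,\,1]$.

The last two steps give $t^L=t^{L-1}=\|v\|^2\alpha_{L-1}/(1+\|v\|^2)$. Thus $t_1=\Gamma Z(\sigma_0,t_0)$, where
$$
\Gamma\ge\frac{\varepsilon^2\kappa^{L-6}}{5(1+\|v\|^2)^2}\ge\frac{\varepsilon^2\kappa^{L-6}}{33}.
$$
The number $\Gamma$ does not depend on $R$. Choose $R$ by Lemma 4.4 with $\eta_1=\mu^L/\Gamma$. Then $|t_1|\le\sigma_1$, and the first assertion follows by induction.

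For $jL<N\le(j+1)L$, all coordinates of $x^N$ are bounded by a constant times $\sigma_j=\mu^{jL}\sigma_0$. The multipliers are then controlled by (4.6) and (4.1). This proves the second assertion.

For the same $N$, the calculation above shows that some coordinate of $x^N$ is a nonzero multiple of $t_j$ or of $Z(\sigma_j,t_j)$. The factor depends only on $N-jL$. By Lemma 4.4, each slope of $t_j$ as a function of $t^0$ has modulus at least $(\Gamma/3)^j$. This proves the third assertion. ∎

### 4.4 Divergence almost everywhere on an open set

**Theorem 4.1.** *Let $1<s<4/3$ and $1<\kappa_0<\kappa$. There is a problem (1.1) with $n=13$, $m=7$, $\|A\|^2=s$, $b=0$, a linear objective and a polyhedral cone $\mathcal X$, which has the following properties.*

1. *Some $x\in\mathcal X$ satisfies $Ax>0$, and the unique solution is $x^*=0$.*
2. *There are a saddle point $w^*$, a nonempty bounded open set $U$ and a constant $C$ such that $\|T^Nw-w^*\|\le C3^{-N}$ for all $w\in U$ and $N\ge0$.*
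3. *There is $c_0>0$ such that, for Lebesgue-almost every $w\in U$, all the maps $T^N$ are differentiable at $w$ and*
$$
c_0\kappa_0^N\le\|DT^N(w)\|\le10\kappa^N\qquad\text{for all }N\ge1.
$$

*Proof.* Choose a multiple $L\ge32$ of $8$ with $\varepsilon^2\kappa^{L-6}\ge99\kappa_0^L$. Take the clock of Lemma 4.3, and then the signal model of Lemma 4.5. Thus $\Gamma/3\ge\kappa_0^L$.

Combine the six clock variables and the seven signal variables into one periodic model. Its cones are the products of the two families of cones, and
$$
Ax=\Big(\omega p,\ ah_2,\ \frac a{\sqrt2}(z+\xi),\ \frac a{\sqrt2}(z-\xi)\Big),\qquad Q_k=\operatorname{diag}(I_3,E_k,E_k).
$$
Clearly $\|A\|^2=s$.

Replace the last two pairs of multipliers by their sum and their difference, divided by $\sqrt2$. This orthogonal substitution commutes with $Q_k$, and it turns the last four rows into $az$ and $a\xi$. So the combined model is exactly the direct sum of the clock model and the signal model.

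Let $\bar w$ be the clock of Lemma 4.3 with zero signal. It satisfies (C1) and (C2). It also satisfies (C3), because the entries for both $z+\xi$ and $z-\xi$ are $1/\sqrt2$ times those checked in Lemma 4.3.

Let $d$ have $p=z=(1,1)$, $h_2=1$, a large positive $h_1$, and zero signal. Then $Ad>0$. By Lemma 4.3 and periodicity, $\langle\bar g^k,d\rangle<0$ for all $k$. Apply Lemma 4.1, with generators so close to the clock that all of them have $h_2>0$.

The point $w^*=(0,\lambda^*)$ is a saddle point of the resulting program (4.2), and the optimal value is $0$. Every solution makes the permanent rows vanish, so it has $h_2=0$. The only such point of $\mathcal X$ is $0$. Together with $d\in\mathcal X$, this proves the first assertion.

For a small $\eta_2>0$, let
$$
U=\big\{w^*+w^0\ \big|\ \|w^0-\bar w^0\|<\eta_2,\ \ |t^0+\hat t^0|<\sigma^0+\hat\sigma^0\big\}.
$$
Consider the solution of the combined model that starts at such a $w^0$. The clock model is linear, so Lemmas 4.3 and 4.5 give $\|w^k-\bar w^k\|\le C\eta_2\mu^k$ for all $k\ge0$. For small $\eta_2$, Lemma 4.1 shows that
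$$
T^k(w^*+w^0)=w^*+w^k\qquad(k\ge0).
$$
Since $\mu<\frac13$, the second assertion follows.

By Lemma 4.5, there is $c_0>0$ with the following property. On every segment in $U$ parallel to the $t$-axis, and for every $N\ge1$,
$$
\text{each slope of the piecewise affine map }t^0\mapsto x^N\text{ has norm at least }c_0\kappa_0^N.\tag{4.8}
$$
Each $T^N$ is piecewise affine. Outside a countable union of hyperplanes, all the maps $T^N$ are therefore differentiable. At such a point of $U$, (4.8) gives the lower bound and Theorem 3.1 gives the upper bound. ∎

**Remark 1.** The saddle point $w^*$ is degenerate: the last four rows are active there with zero multipliers. Some degeneracy is unavoidable. By [9, Lemma 4.5], orbits satisfy $\|w^k-w^*\|\le C\|w^0-w^*\|$ for every saddle point $w^*$. If $T$ is affine near the limit of an orbit, its linear part there thus has bounded powers, and the derivatives along that orbit stay bounded.

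## 5 Extension

In applications one usually fixes the starting point and differentiates with respect to the data. Write $w^N(b)$ for the $N$-th iterate as a function of $b$.

Changing $b$ in a single iteration has the same effect as changing the incoming multiplier by the same vector. Changing it in one iteration at a time and applying Theorem 3.1, we get
$$
\|w^N(b)-w^N(\hat b)\|\le10\sum_{k=1}^N\kappa^k\,\|b-\hat b\|.
$$
In the two cases of Lemma 2.1, the same argument gives at most linear growth in $N$. The next theorem shows that the base $\kappa$ is again sharp.

**Theorem 5.1.** *Let $1<s<4/3$ and $1<\kappa_0<\kappa$. There are a fixed starting point and a family of linear programs (1.1) with $n=13$, $m=8$ and $\|A\|^2=s$, in which only $b_8$ varies, over a nonempty open interval $I$, such that the following hold.*

1. *For every $b_8\in I$, the unique solution is $0$, the eighth constraint is slack there, and $\|x^N\|\le C3^{-N}$.*
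2. *For all but countably many $b_8\in I$, we have $\|\partial x^N/\partial b_8\|\ge c_0\kappa_0^N$ for all $N\ge1$.*

*Proof.* Append the row $t\ge b_8$ to the program of Theorem 4.1. No other row involves $t$, so $\|A\|^2$ is still $s$.

Fix a point of $U$ with $t$-coordinate $t^0$. Let $t_*$ range over an interval $(t^0,t^0+\eta_3)$, so short that replacing $t^0$ by $t_*$ keeps the point in $U$. Start the new multiplier at a large number $B$, and put $b_8=t_*-B<0$.

Then $y_8^0=t_*-t^0$. So the first iteration produces the same $x^1$, and the same seven old multipliers, as the original program started with $t_*$ in place of $t^0$. Orbits from $U$ are uniformly bounded. For large $B$, induction therefore gives
$$
y_8^k=[y_8^{k-1}-2t^k+t^{k-1}+b_8]_+=0\qquad(k\ge1),
$$
and the two primal sequences agree for all $k\ge1$. The assertions follow from Theorem 4.1 and (4.8). ∎

The results also apply to the second scheme in [9, Section 6]. There $A$ has full column rank, and the quadratic term in the $x$-step is $\frac{\beta}{2s}\|A(x-x^k)\|^2$, where $1/s$ is their regularization factor. After a linear change of variables we have $\beta=1$ and $A^TA=sI$, and the scheme coincides with (2.1). So for $1<s<4/3$, Theorem 3.1 holds in the transformed norm.

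Conversely, append the rows $(sI-A^TA)^{1/2}x\ge-B\mathbf 1$ to our examples. The enlarged matrix satisfies $A^TA=sI$. For large $B$ and bounded initial multipliers, the new components of $y^k$ always vanish. Hence Theorems 4.1 and 5.1 hold for the second scheme as well, with these additional rows.

## 6 Conclusions

With equality constraints, the indefinite linearized ALM has bounded Jacobians throughout its convergence range. With inequality constraints, for every $s\in(1,4/3)$, its Jacobians can diverge exponentially almost everywhere on an open set, on a fixed linear program whose iterates converge linearly there. The supremum of the resulting Lyapunov exponents is $\frac12\log(s^2-s+1)$.

Our examples are degenerate, and the cone $\mathcal X$ becomes more complicated as $\kappa_0$ approaches $\kappa$. They limit what a general theorem can guarantee, and do not describe typical linear programs. We have not determined whether a single linear program attains the exponent $\log\kappa$ itself on a set of positive measure.
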